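# Quickest Detection with Truncated Signatures: The Critical Truncation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signature half-space rule raises an alarm when a linear functional of the time-augmented signature of the observed path reaches a threshold. Such rules approach the optimal Bayes risk of quickest detection as the truncation level $N$ tends to infinity. We determine how large $N$ has to be. Suppose that a drift appears in Brownian motion at a time spread over $[0,T]$. At a prescribed false alarm probability, the least average delay of a level-$N$ rule is $\log T+\sqrt T/N$, up to constants and a factor $\log\log N$, uniformly in $N$ and $T$. The asymptotic efficiency of the best rule is zero if $N\ll\sqrt T/\log T$, and one if $N\gg\sqrt T\log\log T/\log T$. For fractional Brownian noise with any Hurst index $H$, truncated signatures whose dimension is polynomial in $T$ incur delay $T^{H-o(1)}$, although the optimal delay is polylogarithmic. The lower bounds place no restriction on the coefficients of the rule.

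## 1. Introduction

### 1.1. Signature rules for quickest detection

In the Bayesian disorder problem one observes
$$X_t=B_t+r(t-\theta)^+$$
and seeks an alarm time that follows $\theta$ closely and rarely precedes it. When $B$ is a Brownian motion and the prior of $\theta$ is spread over a long interval $[0,T]$, the optimal delay grows logarithmically in $T$ [8, 12].

Wang and Chakraborty [13], building on Bayer, Hager, Riedel and Schoenmakers [3], proposed to replace likelihood-based procedures by the rules
$$\tau_l=\inf\{t\ge0:|\langle l,\widehat{\mathbb X}_{0,t}\rangle|\ge1\},$$
where $\widehat{\mathbb X}$ is the signature of $(t,X_t)$. They prove that the infimum of the Bayes risk over all $l$ is the optimal risk, also for rough and non-Markovian noise. Their experiments use truncation level $N=4$.

### 1.2. The problem of truncation

The optimality theorems of [3, 13] give no rate in $N$. The level-$N$ signature of a path in $\mathbb R^{1+d}$ has more than $(d+1)^N$ coordinates. The scope of the method therefore depends on how the required level grows with the length of the monitoring period.

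Quantitative results are available for the approximation of functionals. Horvath, Su, Su, Wang and Zhang [6] obtain minimax $L^2$ rates for smooth functionals of diffusions. Abi Jaber, Bastide, Pécheul and Rey [1] obtain sharp truncation rates for given signature expansions. These results do not bound the delay of a hitting time from below. A good detector need not approximate any prescribed statistic, and it may be very large on rare events. Only the first zero of $1-\langle l,\widehat{\mathbb X}_{0,t}\rangle^2$ matters. We know of no earlier bound on the delay in terms of the level and the horizon that holds for all $l$.

### 1.3. Threshold functions and zeros of random polynomials

The closest result in method is Kane's bound on the Gaussian noise sensitivity of polynomial threshold functions [7], which counts zeros along a rotation of two Gaussian vectors. A bound on the Gaussian degree alone cannot help here, since $B_t-B_{t-D}$ has degree one and depends entirely on the most recent observations.

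We replace the rotation by the concatenation of a signature with a dilated independent copy, and count zeros with Jensen's formula. Our use of the Remez inequality along lines follows Nazarov, Sodin and Volberg [10]. For fractional noise we combine a Gaussian rotation with the hole-filling iteration of Widman [14].

### 1.4. Contribution

(i) *Delay at every truncation level.* Under Brownian noise in any dimension, the optimal level-$N$ delay lies between constant multiples of $\log T+\sqrt T/N$ and $\log T+\sqrt T\log\log N/N$ (Theorem 3.2).

(ii) *The critical level.* We locate the transition from zero efficiency to first-order optimality within a factor $\log\log T$ (Theorem 3.3).

(iii) *Reaction time of signature functionals.* In a randomly placed window of length $D$, a level-$N$ functional vanishes with probability at most $CN(\sqrt D+|r|D)/\sqrt T$. The constant is absolute (Theorem 4.1).

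(iv) *Fractional noise.* For every $H\in(0,1)$, a delay of order $T^{H-\varepsilon}$ requires $N\ge\exp(c\sqrt{\log T})$. A level polynomial in $T$ attains the optimal order of delay (Theorem 3.4).

### 1.5. Structure of the paper

Section 2 collects preliminaries, and Section 3 states the problem and the main results. Sections 4 and 5 prove the lower bounds for Brownian and fractional noise. Section 6 constructs the detector that gives the upper bounds. Section 7 lists what remains open.

## 2. Preliminaries

### 2.1. Signature functionals

We refer to [5] for background. The coordinates $\langle I,\widehat{\mathbb X}_{s,t}\rangle$ are indexed by words $I$ in the letters $0,1,\dots,d$, where $0$ stands for time. Let $\mathcal T_N$ be the space of functionals $G=\sum_{|I|\le N}g_I\langle I,\cdot\rangle$ with real coefficients. Thus $G(\mathbf 1)=g_\varnothing$.

We use Chen's identity $\widehat{\mathbb X}_{s,t}=\widehat{\mathbb X}_{s,u}\otimes\widehat{\mathbb X}_{u,t}$. By the shuffle identity, a product of functionals in $\mathcal T_N$ and $\mathcal T_{N'}$ agrees on signatures with a functional in $\mathcal T_{N+N'}$. Integration in time raises the level by one.

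We work in two settings.

- **(B)** $B$ is a standard Brownian motion in $\mathbb R^d$ with its Stratonovich signature, and $H=1/2$.
- **(F)** $B$ is a standard fractional Brownian motion in $\mathbb R$ with index $H\in(0,1)$.

When $d=1$, the signature extends continuously in the supremum norm from smooth paths to all continuous paths. Indeed, let $S(\lambda,x)$ be the signature of $s\mapsto(\lambda s,x_s)$ over $[0,1]$, where $x_0=0$. For $I=1^{k_0}01^{k_1}0\cdots01^{k_j}$, with $s_0=0$ and $s_{j+1}=1$,
$$\langle I,S(\lambda,x)\rangle=\lambda^j\int_{0<s_1<\dots<s_j<1}\ \prod_{i=0}^j\frac{(x_{s_{i+1}}-x_{s_i})^{k_i}}{k_i!}\,ds.\tag{2.1}$$
This defines the signature in setting (F). We also use (2.1) for complex $\lambda$ and $x$.

### 2.2. Conditional law of the noise

Write $B$ as a moving average of a two-sided Brownian motion $W$, as in [9]. Let $\mathcal W_t$ be generated by the increments of $W$ before time $t$. Then
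$$B_{t+s}-B_t=m_s+R_s,\qquad R_s=c_H\int_0^s(s-u)^{H-1/2}\,dW_{t+u},\tag{2.2}$$
where $m$ is $\mathcal W_t$-measurable and $R$ is independent of $\mathcal W_t$. Both processes are $H$-self-similar, and their laws do not depend on $t$. Since $m$ is a conditional expectation of a fractional Brownian motion, the $H/2$-Hölder norms of $m$ and $R$ on compact intervals have all moments.

Shifting $dW_{t+u}$ by $c'_H(u-a)^{1/2-H}\mathbf 1_{\{u>a\}}du$, for a suitable constant $c'_H$, adds the ramp $(s-a)^+$ to $R$. We use two consequences.

- The path $s\mapsto s$ on $[0,D]$ has squared Cameron–Martin norm $\iota_HD^{2-2H}$, where $\iota_H>0$ and $\iota_{1/2}=1$.
- A piecewise linear path $h$ on $[0,1]$ with $h_0=0$ lies in the Cameron–Martin space $\mathcal H$ of $R$, and
$$\|h\|_{\mathcal H}\le C_H\Big(|h'(0+)|+\sum_s|h'(s+)-h'(s-)|\Big).\tag{2.3}$$

### 2.3. Two tools from complex analysis

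The Remez inequality (see [10]) states that
$$\sup_J|p|\le(4|J|/|E|)^{\deg p}\sup_E|p|$$
for a real polynomial $p$, an interval $J$, and a measurable set $E\subset J$ of positive measure. We need a version for roots.

**Lemma 2.1.** *Let $q_y(z)=1+\sum_{k=1}^nc_k(y)z^k$, where $c_k$ is a real polynomial of degree at most $\nu k$. Let $\Theta(y)=\max\{1/|z|:q_y(z)=0\}$, with $\max\varnothing=0$. Then*
$$\sup_J\Theta\le(4|J|/|E|)^\nu\sup_E\Theta.$$

*Proof.* Let $p_k(y)$ be the sum of the $k$-th powers of the reciprocal roots. Then $|p_k|\le n\Theta^k$, and by Newton's identities $p_k$ is a polynomial of degree at most $\nu k$. The series $\sum_kp_k(y)z^k=-zq_y'(z)/q_y(z)$ has radius of convergence $1/\Theta(y)$. Hence $\limsup_k|p_k(y)|^{1/k}=\Theta(y)$. Apply the Remez inequality to $p_k$, take $k$-th roots, and let $k\to\infty$. ∎

The second tool is the classical weak Harnack inequality. We write $\operatorname{av}_\Gamma$ for the average over a segment or a disc $\Gamma$.

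**Lemma 2.2.** *Let $U\subset\mathbb C$ be an open disc or rectangle, let $K\subset U$ be compact, and let $\Gamma\subset U$ be a closed segment or disc. There is $C=C(U,K,\Gamma)$ such that every holomorphic $f$ with $|f|\le e^b$ on $U$ satisfies*
$$\operatorname{av}_\Gamma(b-\log|f|)\le C\min_K(b-\log|f|).$$

*Proof.* We may assume $f\not\equiv0$. By the Riesz decomposition [11], $b-\log|f|$ is a nonnegative harmonic function plus a sum of Green functions $g_U(\cdot,\zeta)$. Fix a connected compact neighbourhood $V\subset U$ of a connected set containing $K\cup\Gamma$. Harnack's inequality handles the harmonic part and the terms with $\zeta\notin V$. For $\zeta\in V$, the average $\operatorname{av}_\Gamma g_U(\cdot,\zeta)$ is uniformly bounded above, and $\min_Kg_U(\cdot,\zeta)$ is uniformly bounded away from zero. ∎

## 3. Quickest detection with truncated signatures

### 3.1. Problem setup

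Fix $r\in\mathbb R^d\setminus\{0\}$, $\alpha\in(0,1)$ and $\kappa\ge1$. The observed process is $X_t=B_t+r(t-\theta)^+$.

**Assumption 3.1.** *The change-point $\theta$ is independent of $B$, takes values in $[0,T]$, and has a density between $1/(\kappa T)$ and $\kappa/T$ there.*

This covers the uniform prior and the truncated exponential prior with mean of order $T$. Define
$$\mathrm{ADD}_*(T)=\inf\big\{\mathbb E[\tau-\theta\mid\tau\ge\theta]:\ \mathbb P(\tau<\theta)\le\alpha\big\},$$
where $\tau\le T$ ranges over the stopping times of $X$. Let $\mathrm{ADD}_N(T)$ be the same infimum over the rules $\tau_l\wedge T$ with $l$ of level at most $N$.

The constrained problem in [13] uses $\mathbb E(\tau-\theta)^+$, which differs from the conditional delay by a factor in $[1-\alpha,1]$. Unless stated otherwise, the constants $c,C,T_0$ depend only on $H,d,r,\alpha,\kappa$. We put $L_N=\log\log(N+e^e)$.

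### 3.2. Main results

**Theorem 3.2.** *In setting (B), for all $T\ge T_0$ and $N\ge1$,*
$$c\Big(\log T+\frac{\sqrt T}N\Big)\le\mathrm{ADD}_N(T)\le C\Big(\log T+\frac{\sqrt T\,L_N}N\Big).$$

**Theorem 3.3.** *In setting (B), let $T\to\infty$ and $N=N(T)$. Then $\mathrm{ADD}_*(T)\sim2\log T/|r|^2$, and*
$$\frac{\mathrm{ADD}_*(T)}{\mathrm{ADD}_N(T)}\longrightarrow\begin{cases}0&\text{if }\ N\log T/\sqrt T\to0,\\[2pt]1&\text{if }\ N\log T/(\sqrt T\log\log T)\to\infty.\end{cases}$$

Thus a truncated signature that supports an efficient half-space rule has at least $\exp(T^{1/2-o(1)})$ coordinates.

**Theorem 3.4.** *In setting (F), for all $T\ge T_0$ and $N\ge1$,*
$$c\Big((\log T)^{\frac1{2-2H}}+T^He^{-C\log^2(N+1)}\Big)\le\mathrm{ADD}_N(T)\le C\Big((\log T)^{\frac1{2-2H}}+T^H\Big(\frac{L_N}N\Big)^{\min(1,2H)}\Big).$$

In particular, $N=O(\log T)$ gives delay $T^{H-o(1)}$. A signature of polynomial dimension does not improve on the exponent achieved by thresholding $X_t$ itself.

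For the Bayes risk of [13, Objective I], the loss from truncation can be as large as possible.

**Corollary 3.5.** *In setting (B), suppose that $c_T\log T\to0$ and $c_T\sqrt T/N\to\infty$. The infimum of $\mathbb P(\tau<\theta)+c_T\mathbb E(\tau-\theta)^+$ over all stopping times tends to $0$. Its infimum over level-$N$ rules tends to $1$, the risk of stopping at time zero.*

*Proof.* Fix any $\alpha\in(0,1)$. The first infimum is at most $\alpha+c_T\mathrm{ADD}_*(T)=\alpha+o(1)$. A level-$N$ rule with risk at most $\alpha$ satisfies the false alarm constraint. Its risk is then at least $(1-\alpha)c_T\mathrm{ADD}_N(T)$, which tends to infinity. So no such rule exists for large $T$. ∎

### 3.3. Two general lower bounds

The first bound is the classical change-of-measure argument (compare [8]). It supplies the logarithmic terms in the lower bounds above.

**Lemma 3.6.** *In both settings, as $T\to\infty$,*
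$$\mathrm{ADD}_*(T)\ge(1-o(1))\Big(\frac{2\log T}{\iota_H|r|^2}\Big)^{1/(2-2H)}.$$

*Proof.* Fix $\eta\in(0,1/2)$ and define $D$ by $V:=\iota_H|r|^2D^{2-2H}=2(1-2\eta)\log T$. Let $\mathbb P_\infty$ be the law without a change. Realize the law $\mathbb P_t$ with a change at $t$ by shifting $W$ as in Section 2.2. On $\mathcal W_{t+D}$, the log-likelihood ratio has law $\mathcal N(V/2,V)$ under $\mathbb P_t$. Hence
$$\mathbb P_t(t\le\tau\le t+D)\le T^{1-\eta}\,\mathbb P_\infty(t\le\tau\le t+D)+\mathbb P\big(\mathcal N(V/2,V)>(1-\eta)\log T\big).$$
Integrating against the prior gives $\mathbb P(\theta\le\tau\le\theta+D)\le\kappa DT^{-\eta}+o(1)\to0$, uniformly in $\tau$. Since $\mathbb P(\tau\ge\theta)\ge1-\alpha$, the conditional delay is at least $(1-o(1))D$. Let $\eta\downarrow0$. ∎

The second bound reduces the problem to one about zeros. Let $\mathcal Z(G,t,D)$ be the event that, for the path with change-point $t$, we have $G(\widehat{\mathbb X}_{0,s})=0$ for some $s\in[t,t+D]$. Put $a_0=(1-\alpha)/(2\kappa)$.

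**Lemma 3.7.** *Let $D<T/2$. Let $\mathbf t\in[0,a_0T]$ be independent of $B$, with density at most $C_0/T$. Suppose that*
$$\mathbb P(\mathcal Z(G,\mathbf t,D))\le(1-\alpha)/4\quad\text{for all }G\in\mathcal T_{2N}\text{ with }G(\mathbf 1)\ne0.$$
*Then $\mathrm{ADD}_N(T)\ge(1-\alpha)D/(4\kappa C_0)$.*

*Proof.* Let $\tau=\tau_l\wedge T$ satisfy the false alarm constraint. Then $|\langle l,\mathbf 1\rangle|<1$, and $\tau_l$ is the first zero of $G=1-\langle l,\cdot\rangle^2\in\mathcal T_{2N}$.

Let $\tau^\infty$ be the same rule applied to $B$. We have $\{\tau\ge\theta\}=\{\tau^\infty\ge\theta\}$ and $\mathbb P(\theta\le a_0T)\le(1-\alpha)/2$. Hence $\mathbb P(\tau^\infty>a_0T)\ge(1-\alpha)/2$. For $t\le a_0T$ it follows that
$$\mathbb P(\tau>t+D\mid\theta=t)\ge(1-\alpha)/2-\mathbb P(\mathcal Z(G,t,D)).$$
The average of the left side under the law of $\mathbf t$ is at least $(1-\alpha)/4$. The density of $\theta$ is at least $(\kappa C_0)^{-1}$ times that of $\mathbf t$, which gives the claim. ∎

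## 4. Reaction time under Brownian noise

We now bound the probability that a signature functional vanishes in a short window. The functional is arbitrary, so the result applies to signature hitting times in any Brownian stopping problem.

**Theorem 4.1.** *In setting (B), let $\mathbf t$ be uniform on $[0,T]$ and independent of $B$. There is an absolute constant $C$ such that, for all $d,N\ge1$, $T,D>0$, $r\in\mathbb R^d$ and $G\in\mathcal T_N$ with $G(\mathbf 1)\ne0$,*
$$\mathbb P(\mathcal Z(G,\mathbf t,D))\le CN\,\frac{\sqrt D+|r|D}{\sqrt T}.$$

*Proof.* By Brownian scaling we may take $T=1$. For $z\in\mathbb C$, let $\delta_z$ be the dilation that multiplies the time letter by $z^2$ and each space letter by $z$. For a signature $\mathbf g$, define the random quantity
$$\Theta(\mathbf g)=\max\{1/|z|:\ G(\widehat{\mathbb B}_{0,\mathbf t}\otimes\delta_z\mathbf g)=0\}.$$
The coefficient of $z^k$ in this polynomial is a linear combination of coordinates of $\mathbf g$ of length at most $k$. Let $B'$ be an independent Brownian motion and put $Y_s=B'_s+rs$.

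*Step 1: complex zeros without drift.* Put
$$q(z)=G(\widehat{\mathbb B}_{0,\mathbf t}\otimes\delta_z\widehat{\mathbb B}'_{0,1}),\qquad u(z)=\mathbb E\log|q(z)|.$$
The coefficients of $q$ are integrable, so $\mathbb E\log^+|q(z)|$ grows at most logarithmically. This justifies the uses of Fubini's theorem below. For real $x$, Chen's identity, scaling and symmetry give
$$u(x)=\mathbb E\int_0^1\log\big|G(\delta_{\sqrt{t+x^2}}\widehat{\mathbb B}_{0,1})\big|\,dt.\tag{4.1}$$
Write $G(\delta_a\widehat{\mathbb B}_{0,1})=G(\mathbf 1)\prod_j(1-a/\zeta_j)$, with at most $2N$ factors. The integral $\int_0^1\log^-|1-a/\zeta|\,da$ is bounded uniformly in $\zeta\ne0$. Hence $u(0)$ is finite, and $q(0)\ne0$ almost surely.

Substitute $t=a^2$ in (4.1). We have $\sqrt{a^2+x^2}-a\le\min(|x|,x^2/a)$ and $\log(1+y)\le2y^{3/4}$. Therefore
$$u(x)-u(0)\le2N\sup_{\zeta\in\mathbb C}\int_0^12a\log\Big(1+\frac{\min(|x|,x^2/a)}{|a-\zeta|}\Big)da\le CN\omega(x),$$
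where $\omega(x)=\min(|x|^{3/4},|x|^{3/2})$. Note that $\omega(x)\le|x|$ and $\int_{\mathbb R}\omega(x)x^{-2}dx<\infty$.

Off the real axis, the log-modulus of a polynomial is at most the Poisson integral of its values on the axis. The Poisson kernel at $z$ has mass one and is at most $4|z|/(\pi x^2)$ for $|x|>2|z|$. Consequently
$$u(z)-u(0)\le CN|z|\qquad(z\in\mathbb C).$$
Jensen's formula on the circle $|z|=\rho$ now gives $\mathbb E\log^+(\rho\,\Theta(\widehat{\mathbb B}'_{0,1}))\le CN\rho$. Markov's inequality with $\rho=e/\lambda$, followed by scaling, yields
$$\mathbb P\big(\Theta(\widehat{\mathbb B}'_{0,s})\ge\lambda\big)\le CN\sqrt s/\lambda\qquad(s,\lambda>0).\tag{4.2}$$

*Step 2: adding the drift.* Fix $s>0$ and a unit vector $\mathbf e$ with $r=|r|\mathbf e$. On $[0,s]$, write $B'_v=\beta_v+\xi\mathbf ev/\sqrt s$, where $\xi$ is standard normal and independent of $\beta$. Let $\Theta[y]$ be the value of $\Theta$ at the signature of $v\mapsto(v,\beta_v+y\mathbf ev/\sqrt s)$ over $[0,s]$.

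Changing $y$ is a linear transformation of the time-augmented path, and a coordinate of length $k$ is a polynomial in $y$ of degree at most $k$. Thus Lemma 2.1 applies with $\nu=1$. The random function $\Theta[\cdot]$ is independent of $\xi$.

Fix $y_0\in\mathbb R$ and take $J=[-1-|y_0|,1+|y_0|]$. If $\Theta[y_0]\ge\lambda$, Lemma 2.1 shows that
$$\Theta[y]>\frac{\lambda}{9(1+|y_0|)}$$
on a subset of $[-1,1]$ of length at least one. Such a set has standard Gaussian measure at least $1/5$. Since $\Theta[\xi]=\Theta(\widehat{\mathbb B}'_{0,s})$, the bound (4.2) gives
$$\mathbb P(\Theta[y_0]\ge\lambda)\le CN\sqrt s\,(1+|y_0|)/\lambda.$$
Now $\Theta(\widehat{\mathbb Y}_{0,s})=\Theta[\xi+|r|\sqrt s]$. Conditioning on $\xi$, we obtain
$$\mathbb P\big(\Theta(\widehat{\mathbb Y}_{0,s})\ge\lambda\big)\le CN(\sqrt s+|r|s)/\lambda.\tag{4.3}$$

*Step 3: from a fixed time to the whole window.* Let $\sigma$ be the first $s\ge0$ with $G(\widehat{\mathbb B}_{0,\mathbf t}\otimes\widehat{\mathbb Y}_{0,s})=0$. Then $\mathbb P(\mathcal Z(G,\mathbf t,D))=\mathbb P(\sigma\le D)$.

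Take a further independent Brownian motion $B''$. Let $\mathbf g_y$ be the signature over $[0,1]$ of $v\mapsto(y^2v,\,yB''_v+ry^2v)$. On $\{\sigma\le D\}$, Lemma 2.1 applies with $\nu=2$ to
$$y\mapsto\Theta(\widehat{\mathbb Y}_{0,\sigma}\otimes\mathbf g_y).$$
This function is at least $1$ at $y=0$, because $z=1$ is then a root.

Let $J=[0,\sqrt{2D}]$. The map $s\mapsto\sqrt{s-\sigma}$ sends each subset of $[D,2D]$ of length $D/2$ to a subset of $J$ of length at least $|J|/8$. Since $(4\cdot8)^2=2^{10}$, we conclude that
$$\Theta(\widehat{\mathbb Y}_{0,\sigma}\otimes\mathbf g_{\sqrt{s-\sigma}})>2^{-11}$$
for at least half of the points $s\in[D,2D]$.

For each fixed $s\in[D,2D]$, the strong Markov property shows that, on $\{\sigma\le D\}$, the signature $\widehat{\mathbb Y}_{0,\sigma}\otimes\mathbf g_{\sqrt{s-\sigma}}$ has the same conditional law as $\widehat{\mathbb Y}_{0,s}$, given $\mathbf t$, $B$ and $Y|_{[0,\sigma]}$. Therefore
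$$\tfrac12\,\mathbb P(\sigma\le D)\le\frac1D\int_D^{2D}\mathbb P\big(\Theta(\widehat{\mathbb Y}_{0,s})>2^{-11}\big)\,ds,$$
and (4.3) completes the proof. ∎

Theorem 4.1 says that a level-$N$ functional typically cannot reach zero until time $T/N^2$ has passed or the path has moved a distance $\sqrt T/N$, up to constants.

*Proof of the lower bound in Theorem 3.2.* By Lemma 3.6 we may assume $N\le\sqrt T$. Put $D=c\sqrt T/N$ with $c\le1$. Theorem 4.1, with level $2N$ and horizon $a_0T$, bounds the probability in Lemma 3.7 by $C\sqrt c$. For small $c$ this is at most $(1-\alpha)/4$, and the lemma applies with $C_0=1/a_0$. ∎

## 5. Reaction time under fractional noise

Identity (4.1) relies on independent increments. In setting (F) we instead compare the coefficients of a functional across scales. Until the final proof of this section, constants depend only on $H$.

### 5.1. Coefficients and typical values

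A word with $j$ zeros and $k$ ones has weight $\|I\|=j+Hk$, so that $H|I|\le\|I\|\le|I|$. For a nonzero $P=\sum_Ip_I\langle I,\cdot\rangle\in\mathcal T_N$, write $P(\lambda,x)=P(S(\lambda,x))$ and
$$M_P(\rho)=\max_I|p_I|\rho^{\|I\|}.$$
By (2.1), $|\langle I,S(\lambda,x)\rangle|\le|\lambda|^j(2\|x\|_\infty)^k$. Summing over words gives, for $|\lambda|\le\rho/8$,
$$|P(\lambda,x)-p_\varnothing|\le M_P(\rho)/3\qquad\text{if }\|x\|_\infty\le\rho^H/16,\tag{5.1}$$
$$\log|P(\lambda,x)|\le\log(2M_P(\rho))+16N\rho^{-H}\|x\|_\infty\qquad\text{for all }x.\tag{5.2}$$

For a path $x$ on $[0,2]$ and $\lambda\in[1,2]$, put $x^\lambda_s=x_{\lambda s}$ for $s\in[0,1]$. Let $\|\cdot\|_\beta$ be the Hölder norm of exponent $\beta=H/2$, and let $R$ be as in (2.2).

**Lemma 5.1.** *There are constants $n_H\ge3$ and $C_1\ge1$ such that the following holds with $\Lambda=(N+n_H)^{6/H}$. For every nonzero $P\in\mathcal T_N$ and every deterministic real path $m$ on $[0,2]$ with $m_0=0$,*
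$$\log M_P(\Lambda)-\int_1^2\mathbb E\log\big|P(\lambda,(m+R)^\lambda)\big|\,d\lambda\le C_1\log\frac{M_P(\Lambda)}{M_P(1/\Lambda)}+C(1+\|m\|_\beta).$$

*Proof.* We prove the inequality with $\Lambda=n^{6/H}$, where $n=N+n_H+\|m\|_\beta$, and with last term $C$. This suffices. Indeed, all weights are at most $N$, so returning to the stated value of $\Lambda$ changes $\log M_P(\Lambda^{\pm1})$ by at most $6\|m\|_\beta/H$.

Put
$$\Delta_\lambda(x)=\log(2M_P(\Lambda))-\log|P(\lambda,x)|.$$
By (5.2), $\Delta_\lambda(x)\ge-\|x\|_\infty/n^2$ for $\lambda\in[1,2]$. For a holomorphic family of paths $(x_z)_{z\in U}$, Lemma 2.2 therefore gives
$$\operatorname{av}_{z\in\Gamma}\Delta_\lambda(x_z)\le C\min_{z\in K}\Delta_\lambda(x_z)+Cn^{-2}\sup_{z\in U}\|x_z\|_\infty.\tag{5.3}$$
In Steps 1–3 we fix $\lambda\in[1,2]$ and drop it from the notation, so that $m$ and $R$ stand for $m^\lambda$ and $R^\lambda$. The bound (2.3) holds uniformly in $\lambda$.

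*Step 1: adding complex noise.* Let $R',R''$ be independent copies of $R$, and put $Z=R''+iR'$. Consider $x_z=m+R\cos z+R'\sin z$ on $|z|<2$. For real $z$ this path has the law of $m+R$. At $z=i\operatorname{arsinh}1$ it equals $m+\sqrt2R+iR'$, which has the law of $m+R+Z$. Taking expectations in (5.3), with $\Gamma=[-1,1]$, gives
$$\mathbb E\Delta(m+R)\le C\,\mathbb E\Delta(m+R+Z)+C.\tag{5.4}$$

*Step 2: replacing the complex noise by a shift.* Let $f$ be deterministic, and let $g\in\mathcal H$ have norm at most one. Write $g=z_0g_1$ with $\|g_1\|_{\mathcal H}=1$ and $|z_0|\le1$. Decompose $Z=\zeta g_1+Z^\perp$. Here $\zeta$ has independent standard normal real and imaginary parts and is independent of $Z^\perp$.

The law of $Z^\perp$ is invariant under multiplication by unit complex numbers. Since $\Delta$ is superharmonic on complex lines, $\mathbb E\Delta(f+Z)\le\mathbb E\Delta(f+\zeta g_1)$.

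Circular means of a superharmonic function decrease with the radius, and $\mathbb P(|\zeta|\le\varrho)\le\varrho^2$. Hence the last expectation is at most the average of $z\mapsto\Delta(f+zg_1)$ over the unit disc. By (5.3) on $|z|<2$,
$$\mathbb E\Delta(f+Z)\le C\Delta(f+g)+C(1+n^{-2}\|f\|_\infty).\tag{5.5}$$

*Step 3: removing the rough path.* Let $f$ be real and $\beta$-Hölder with $f_0=0$, and put $n'=n+\|f\|_\beta$. Write $f=\sum_{j\ge0}f^{(j)}$, where the partial sums are the dyadic piecewise linear interpolations of $f$. Then $\|f^{(j)}\|_\infty\le C2^{-j\beta}\|f\|_\beta$, and (2.3) gives $\|f^{(j)}\|_{\mathcal H}\le C4^j\|f\|_\beta$.

On the rectangle $U=\{-5<\operatorname{Re}z<\beta/2,\ |\operatorname{Im}z|<1\}$, define
$$F_z=\sum_{j\ge0}(2^jn')^zf^{(j)}.$$
This family is holomorphic, $F_0=f$, and $\|F_z\|_\infty\le C(n')^2$ on $U$. For $z\in[-4,-3]$ we have $\|F_z\|_{\mathcal H}\le C/n^2\le1/2$, provided $n_H$ is large.

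Let $h\in\mathcal H$ have norm at most $1/2$. Apply (5.5) with $g=h-F_z$ and average over $z\in\Gamma=[-4,-3]$. Then apply (5.3) to $x_z=f+h-F_z$ with $K=\{0\}$. The result is
$$\mathbb E\Delta(f+Z)\le C\Delta(h)+C(n'/n)^2.$$
Take $f=m+R$, integrate over $R$, and use (5.4). Restoring $\lambda$, we have shown that
$$\mathbb E\Delta_\lambda((m+R)^\lambda)\le C\Delta_\lambda(h)+C\qquad\text{whenever }\|h\|_{\mathcal H}\le1/2.\tag{5.6}$$

*Step 4: choosing the shift.* Let $I=i_1\cdots i_k$ attain the maximum in $M_P(1/\Lambda)$, and suppose first that $k\ge1$. Let $\Pi(y_1,\dots,y_k)$ be the value of $P$ on the polygon with successive increments $y_je_{i_j}$, where $e_0,e_1$ are the time and space directions. The coefficient of $y_1\cdots y_k$ in $\Pi$ is $p_I$.

A polynomial $p$ of degree at most $N$ satisfies Markov's inequality $|p'(0)|\le2N^2b^{-1}\max_{[0,b]}|p|$. Applying it in each variable, we find $y\in[0,n^{-3}]^k$ with
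$$|\Pi(y)|\ge|p_I|\,n^{-6k}\ge M_P(1/\Lambda).$$
If $I$ is empty, the same conclusion holds for a polygon with one increment equal to zero, and we set $k=1$.

Let $\lambda_0\in[0,1/2]$ be the total time increment of this polygon. For $\lambda\in\mathbb C$, add $(\lambda-\lambda_0)e_0/k$ to each increment. Let $\varphi(\lambda)$ be the value of $P$ on the new polygon. Then $\varphi$ is a polynomial and $|\varphi(\lambda_0)|\ge M_P(1/\Lambda)$. For $|\lambda|<3$ the polygon has length at most $4$, so
$$|\varphi(\lambda)|\le M_P(\Lambda)\sum_{I'}(4n^{-6})^{|I'|}\le2M_P(\Lambda).$$

For $\lambda\in[1,2]$, each time increment is at least $1/(2k)$. Thus $\varphi(\lambda)=P(\lambda,h_\lambda)$ for a piecewise linear path $h_\lambda$ with $k$ pieces and slopes at most $4kn^{-3}$. By (2.3), $\|h_\lambda\|_{\mathcal H}\le C/n\le1/2$ when $n_H$ is large. Lemma 2.2, applied to $\varphi$, gives
$$\int_1^2\Delta_\lambda(h_\lambda)\,d\lambda\le C\log\frac{2M_P(\Lambda)}{M_P(1/\Lambda)}.$$
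Combining this with (5.6) proves the lemma. ∎

### 5.2. Iteration over scales

Lemma 5.1 allows us to descend to a scale at which the constant term dominates. Fix a Lipschitz probability density $\chi$ supported in $[1,3/2]$.

**Proposition 5.2.** *In setting (F), let $\mathbf t$ have density $\chi$ and be independent of $B$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon\in(0,1)$ such that the following holds with $\rho_*=c_\varepsilon e^{-C\log^2(N+1)}$. For every nonzero $G\in\mathcal T_N$, with probability at least $1-\varepsilon$,*
$$G\big(\widehat{\mathbb B}_{0,\mathbf t}\otimes S(\lambda,x)\big)\ne0\quad\text{for all }\lambda\in[0,\rho_*]\text{ and all }x\text{ with }\|x\|_\infty\le\rho_*^H.$$

*Proof.* Normalize $G$ so that $M_G(1)=1$, and put $n=N+n_H$. Let $P_t=G(\widehat{\mathbb B}_{0,t}\otimes\cdot)$, $M_t=M_{P_t}$, and $v(t)=\mathbb E\log|G(\widehat{\mathbb B}_{0,t})|$.

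The coefficients of the longest words of $G$ are unchanged in $P_t$. Hence $\mathbb E\log M_t(\rho)$ is bounded below for fixed $\rho$. By (2.1), for $t\le2$,
$$v(t)\le\mathbb E\log M_t(1)\le CN.\tag{5.7}$$
Condition on $\mathcal W_t$ and rescale (2.2) by $\rho$. Lemma 5.1 gives
$$\mathbb E\log M_t(\Lambda\rho)-\int_1^2v(t+\lambda\rho)\,d\lambda\le C_1\,\mathbb E\log\frac{M_t(\Lambda\rho)}{M_t(\rho/\Lambda)}+C.\tag{5.8}$$

At $t=0$ and $\rho=1$, this yields $\int_1^2v\ge-CN\log\Lambda$. Together with (5.7), we obtain $\int_1^2|v|\le Cn^2$. Since $\chi$ is Lipschitz, for $\lambda\in[1,2]$ and $\rho\le1/\Lambda$ we have
$$\Big|\int\chi(t)\big(v(t+\lambda\rho)-v(t)\big)\,dt\Big|\le C\rho n^2\le C.\tag{5.9}$$

Define
$$\Omega(\rho)=\mathbb E\log\frac{M_{\mathbf t}(\rho)}{|G(\widehat{\mathbb B}_{0,\mathbf t})|}.$$
The logarithm is nonnegative, because the denominator is the modulus of the constant term of $P_{\mathbf t}$. Also $\Omega(1)\le Cn^2$. Integrate (5.8) against $\chi$, use (5.9), and rearrange:
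$$\Omega(\rho/\Lambda)\le(1-1/C_1)\,\Omega(\Lambda\rho)+C\qquad(\rho\le1/\Lambda).$$
After $O(\log n)$ iterations we reach a scale $\rho_1\ge e^{-C\log^2n}$, independent of $G$, with $\Omega(\rho_1)\le C_2$.

By Markov's inequality, $M_{\mathbf t}(\rho_1)\le e^{C_2/\varepsilon}|G(\widehat{\mathbb B}_{0,\mathbf t})|$ with probability at least $1-\varepsilon$. Nonempty words have weight at least $H$. On this event, $\rho_2=\rho_1e^{-C_2/(H\varepsilon)}$ therefore satisfies
$$M_{\mathbf t}(\rho_2)=|G(\widehat{\mathbb B}_{0,\mathbf t})|>0.$$
Now (5.1) gives the claim for any $\rho_*\le16^{-1/H}\rho_2$. ∎

The conclusion holds simultaneously for all small continuations of the path. It does not depend on the post-change dynamics.

*Proof of the lower bound in Theorem 3.4.* Use Proposition 5.2 with level $2N$ and $\varepsilon=(1-\alpha)/8$, and rescale time by $T'=a_0T/2$. With probability at least $1-\varepsilon$, no continuation of duration at most $\rho_*T'$ and displacement at most $(\rho_*T')^H$ produces a zero.

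By Lemma 3.6 we may assume $\rho_*T'\ge1$. Put $D=c(\rho_*T')^H\le c\rho_*T'$. The displacement of the post-change path during time $D$ is at most $|r|D$ plus a variable distributed as $D^H\sup_{[0,1]}|B|$. For small $c$, it is at most $(\rho_*T')^H$ with probability at least $1-\varepsilon$. Lemma 3.7 applies. ∎

## 6. Detector based on occupation times

The noise always spends some recent time close to its current position. A drifting path leaves that neighbourhood sooner. We build a signature functional that measures this occupation time. In this section, $X_s=B_s=0$ for $s<0$.

### 6.1. Detector function

The following kernel is a standard construction of Jackson type. The proof is in Appendix A.

**Lemma 6.1.** *Let $a,\eta\in(0,1]$ and let $K\ge3$ be an integer. There is a polynomial $k_{a,\eta}$ of degree at most $CK/(\eta\sqrt a)$ that maps $[0,1]$ into $[0,1]$ and satisfies*
$$k_{a,\eta}\ge1-4^{-K}\ \text{ on }[0,a],\qquad k_{a,\eta}(q)\le4^{-K}(a/q)^2\ \text{ for }(1+\eta)^2a\le q\le1.$$

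**Proposition 6.2.** *Let $0<\varepsilon\le w\le T$, $0<\rho\le A$ and $0<\eta\le1/8$. There is $l$ of level at most*
$$\frac C\eta\Big(\sqrt{T/w}+\frac A\rho\Big)\log\frac w{\eta\varepsilon}\tag{6.1}$$
*such that the following hold for every $t\le T$.*

*(i) If $\sup_{[0,t]}|X|\le A/4$, and $|X_s-X_{s'}|\le\rho$ whenever $s,s'\le t$ and $|s-s'|\le\varepsilon$, then $\tau_l>t$.*

*(ii) We have $\tau_l\le t$ if $|X_t|\ge A/2$, or if*
$$O_t:=\operatorname{Leb}\{v\in[0,4w]:|X_t-X_{t-v}|<(1+\eta)\rho\}\le(1-4\eta)\varepsilon.$$

*Proof.* Take the least integers $K\ge3$ and $p\ge1$ with $5w4^{-K}\le\eta\varepsilon$ and $2T4^{-p}\le\eta\varepsilon$. Define
$$Q_t=\int_0^{t+T}k_{w/(2T),1}\Big(\frac v{2T}\Big)\,k_{\rho^2/A^2,\eta}\Big(\frac{|X_t-X_{t-v}|^2}{A^2}\Big)\,dv,$$
$$G_t=Q_t-(1-3\eta)\varepsilon-2T\big(4|X_t|^2/A^2\big)^p.$$
The part of $Q_t$ with $v>t$ is a polynomial in $(t,X_t)$. The rest is a sum of monomials in $(t,X_t)$ times time integrals of monomials in $(s,X_s)$. By the shuffle identity, $1-G_t/(2T)=\langle l,\widehat{\mathbb X}_{0,t}\rangle$ for some $l$ whose level is bounded by (6.1).

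Let $\sigma$ be the first time that $|X|=A/2$. For $t\le\sigma\wedge T$, both kernels are evaluated on $[0,1]$, so $0\le Q_t\le2T$. On this time range, $|\langle l,\widehat{\mathbb X}_{0,t}\rangle|\ge1$ is thus equivalent to $G_t\le0$.

Under the hypothesis of (i), every $s\le t$ satisfies $Q_s\ge(1-4^{-K})^2\varepsilon\ge(1-\eta)\varepsilon$. Hence $G_s\ge\eta\varepsilon>0$.

For (ii), if $\sigma\le t$ then $G_\sigma<0$. Otherwise Lemma 6.1 gives
$$Q_t\le O_t+4w4^{-K}+4^{-K}\int_{4w}^\infty(w/v)^2\,dv\le O_t+\eta\varepsilon,$$
and so $G_t\le0$. ∎

The detector does not use the direction of $r$.

### 6.2. Statistical guarantees

Let $E$ be the event that $|B_s-B_{s'}|\le\rho$ for all $s,s'\le T$ with $|s-s'|\le\varepsilon$. Put $\tau=\tau_l\wedge T$ and
$$\Xi=\sup_{0\le v\le4w}|B_\theta-B_{\theta-v}|.$$
Then $\mathbb E\Xi\le Cw^H$. By Proposition 6.2(i),
$$\mathbb P(\tau<\theta)\le\mathbb P\Big(\sup_{[0,T]}|B|>A/4\Big)+\mathbb P(E^c).\tag{6.2}$$

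*Proof of the upper bounds in Theorems 3.2 and 3.4.* Take $A=CT^H\ge T^H$ so that the first term of (6.2) is at most $\alpha/2$. The level-one rule that stops when $|r\cdot X_t|\ge|r|A/2$ satisfies the false alarm constraint and obeys
$$(\tau-\theta)^+\le\Big(A+\sup_{[0,T]}|B|\Big)\Big/|r|.\tag{6.3}$$
Its mean delay is $O(T^H)$, which settles bounded $N$.

For large $N$ and $T$, put $\gamma=\max(1/2,H)$ and choose
$$w=C_3\max\Big\{T(L_N/N)^{1/\gamma},\ (\log T)^{\frac1{H(2-2H)}}\Big\}\le T,$$
$$\rho=w^H,\qquad\varepsilon=w\big(C_4\log(eT/w)\big)^{-1/(2H)},\qquad\eta=1/8.$$
The Gaussian tail of $\sup_{[0,1]}|B|$ and a union bound give $\mathbb P(E^c)\le C(T/\varepsilon)\exp(-c\rho^2/\varepsilon^{2H})$. We fix $C_4\ge1$ so that this is at most $(\alpha/2)(w/T)^2$ for all $w\le T$. The false alarm constraint then follows from (6.2).

The level (6.1) is at most $C(T/w)^\gamma\log\log(e^eT/w)$. We fix $C_3$ large enough that this is at most $N$ and that $\varepsilon\ge16\rho/|r|$.

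On $E$ we have $|B_t-B_{t-v}|\le\rho+|r|v/16$ for all $t\le T$ and $v\ge0$. Let $u=(3\rho+2\Xi)/|r|$ and suppose that $t=\theta+u\le T$.

- For $\varepsilon/2\le v\le u$, we have $|X_t-X_{t-v}|\ge\frac{15}{16}|r|v-\rho\ge\frac98\rho$.
- For $u<v\le4w$, we have $|X_t-X_{t-v}|\ge\frac{15}{16}|r|u-\rho-\Xi\ge\frac98\rho$.

Hence $O_t\le\varepsilon/2$, and $\tau\le\theta+u$ by Proposition 6.2(ii). This inequality is trivial if $\theta+u>T$.

By Proposition 6.2(ii), the present rule also obeys (6.3). Using that bound on $E^c$, together with the Cauchy–Schwarz inequality,
$$\mathbb E(\tau-\theta)^+\le Cw^H+CT^H\,w/T\le Cw^H.$$
Since $H/\gamma=\min(1,2H)$, this is the asserted bound. ∎

A finer choice of parameters attains the optimal constant.

*Proof of Theorem 3.3.* Fix $\eta\in(0,\min(\alpha,1/8)]$ and set
$$\rho=\frac{2(1+20\eta)\log T}{|r|},\qquad v_0=\frac{(1+3\eta)\rho}{|r|},\qquad\varepsilon=\frac{v_0}{1-4\eta},\qquad w=(\eta\rho)^2.$$
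Take $A=C_\eta\sqrt T$ so that the first term of (6.2) is at most $\eta/2$. For large $T$, Proposition 6.2 applies and gives a rule of level at most $C_\eta\sqrt T\log\log T/\log T$.

The Brownian modulus estimate [4, Lemma 1.1.1], applied to a finite net of directions, gives
$$\mathbb P(E^c)\le C_\eta\frac T\varepsilon\exp\Big(-\frac{\rho^2}{2(1+\eta)\varepsilon}\Big).$$
Since $(1+20\eta)(1-4\eta)\ge(1+\eta)(1+3\eta)$, the right side is at most $C_\eta/\varepsilon\to0$. Thus $\mathbb P(\tau<\theta)\le\eta$ for large $T$.

For $j\ge0$, let
$$t_j=\theta+v_0+\frac\Xi{(1-\eta)|r|}+4wj.$$
Let $E_j$ be the event that $|B_{t_j}-B_{t_j-v}|\le\eta|r|v$ for all $v\in[v_0,(t_j-\theta)\wedge4w]$. Given $\theta$ and $B|_{[0,\theta]}$, these events depend on increments over disjoint intervals, so they are independent. By time inversion, each fails with probability at most $C\exp(-c\eta^2v_0)\le CT^{-c\eta^2}$.

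On $E_j$, every $v\in[v_0,4w]$ satisfies
$$|X_{t_j}-X_{t_j-v}|\ge(1-\eta)|r|v_0\ge(1+\eta)\rho.$$
For $v\le t_j-\theta$ this is immediate. For larger $v$, the left side is at least $(1-\eta)|r|(t_j-\theta)-\Xi$. Thus $O_{t_j}\le v_0=(1-4\eta)\varepsilon$, and $\tau\le t_j$. It follows that
$$\mathbb E(\tau-\theta)^+\le v_0+C\eta\rho+CwT^{-c\eta^2}\le(1+C\eta)\frac{2\log T}{|r|^2}$$
for large $T$, with $C$ independent of $\eta$.

Divide by $\mathbb P(\tau\ge\theta)\ge1-\eta$, let $T\to\infty$, and then let $\eta\downarrow0$. Together with Lemma 3.6, this proves the asymptotics of $\mathrm{ADD}_*$ and the limit $1$. The limit $0$ follows from the lower bound in Theorem 3.2. ∎

## 7. Conclusion

Under Brownian noise, a level-$N$ half-space rule typically cannot react to a fast displacement much smaller than $\sqrt T/N$. An occupation-time detector reaches this resolution up to a factor $\log\log N$. Signature rules therefore become efficient at level $T^{1/2+o(1)}$, and no smaller exponent suffices. Under fractional noise, any polynomial improvement on the delay $T^H$ requires a truncated signature of superpolynomial dimension.

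Two gaps remain. We do not know whether the factor $\log\log N$ in Theorem 3.2 is necessary. For $H\ne1/2$, we do not know whether the required level is polynomial in $T$.

The lower bounds concern linear thresholds of the signature accumulated from time zero. They do not cover the nonlinear policies of [3], signatures over a sliding window, or the fading memory signature of [2]. For long monitoring periods, our results give a reason to use one of these modifications.

## Appendix A. The polynomial kernel

*Proof of Lemma 6.1.* Let $M=\lceil16\pi/(\eta\sqrt a)\rceil$. Let $\xi$ have density on $[-\pi/2,\pi/2]$ proportional to
$$\Big(\frac{\sin M\varphi}{M\sin\varphi}\Big)^{2K}.$$
The ratio in brackets is at least $1/2$ for $|\varphi|\le1/M$, and its modulus is at most $\pi/(2M|\varphi|)$ throughout the interval. Integration gives
$$\mathbb P(|\xi|\ge y)\le\big(\pi/(My)\big)^{2K-1}.\tag{A.1}$$

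Put $\varphi_0=\arcsin\sqrt a$ and $b=(1+\eta/2)\varphi_0$. The function
$$\varphi\mapsto\mathbb P\big(\operatorname{dist}(\varphi-\xi,\pi\mathbb Z)\le b\big)$$
is a convolution on $\mathbb R/\pi\mathbb Z$ with the density of $\xi$. It is therefore an even trigonometric polynomial in $2\varphi$ of degree less than $KM$. We can write it as $k(\sin^2\varphi)$, where $\deg k<KM$ and $0\le k\le1$ on $[0,1]$.

Let $q=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. If $q\le a$, then (A.1) gives
$$1-k(q)\le\mathbb P(|\xi|\ge\eta\sqrt a/2)\le4^{-K}.$$
If $q\ge(1+\eta)^2a$, convexity of $\arcsin$ gives $\varphi\ge(1+\eta)\varphi_0$. Hence $\varphi-b\ge\eta\varphi/4\ge\eta\sqrt q/4$. By (A.1),
$$k(q)\le\Big(\tfrac14\sqrt{a/q}\Big)^{2K-1}\le4^{-K}(a/q)^2.$$
So $k_{a,\eta}=k$ has the required properties. ∎
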